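# Polynomial Delay Mining of Frequent Block Preserving Graph Patterns with Arbitrarily Many Ports in Planar and Bounded Treewidth Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear graph pattern is a labeled graph with variables. Each variable is attached to some vertices, its ports, and stands for an arbitrary connected graph. Sasaki, Yamasaki, Shoudai and Uchida gave an incremental polynomial time algorithm for mining frequent block preserving patterns with at most two ports per variable from outerplanar graphs. With four ports, matching a single pattern is already NP-complete. We show that frequent block preserving patterns with any number of ports can nevertheless be enumerated with polynomial delay, both from connected planar graphs and from connected graphs of bounded treewidth. The same holds if variables with two ports may also lie on cycles. The algorithm stores a polynomial amount of data per pattern. Finally, we show that the number two cannot be raised. If variables with three ports may lie on cycles, there is no output-polynomial algorithm unless P = NP, even for two planar graphs of treewidth at most four.

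**Keywords.** graph mining, graph structured pattern, polynomial delay, planar graph, treewidth.

## 1 Introduction

Molecules, documents and maps are commonly stored as labeled graphs. Such graphs often share several fragments while differing in the way the fragments are joined. Graph patterns with structured variables describe this situation. A variable is a list of vertices, called ports, and a pattern *matches* a graph if the graph arises by substituting a connected graph for each variable. A variable with $r$ ports can join $r$ fragments through one unspecified part. We consider linear patterns, whose variables are replaced independently.

Sasaki et al. [15] introduced block preserving outerplanar graph patterns (bpo-graph patterns). Their main result is an Apriori-like algorithm that enumerates the frequent ones in incremental polynomial time. It has three restrictions: the data are outerplanar, each variable has at most two ports, and no variable lies on a cycle. Matching tree patterns with four ports is NP-complete [14]. For this reason, [15] proposes only an extension to three ports as future work, along with an extension to planar graphs.

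The goal of this paper is to relax all three restrictions and to reach *polynomial delay*. This means that the time before the first output, between consecutive outputs and after the last output is polynomial in the input size alone. Call a pattern *tame* if no variable with three or more ports lies on a cycle. We prove the following.

- Let the data be connected graphs that are planar, or have treewidth at most a fixed $k$. For every bound $r\ge2$ on the number of ports, including $r=\infty$, the frequent block preserving patterns can be enumerated with polynomial delay. So can the frequent tame patterns (Theorem 2).
- Tameness cannot be dropped for any fixed $r\ge3$. Unless P = NP, the frequent patterns with at most $r$ ports per variable cannot be enumerated in output-polynomial time from two graphs of treewidth at most $r+1$. For $r=3$ these graphs are planar (Theorem 3).

Our approach never solves the matching problem from scratch. We count relaxed matchings, called placements, which may use a piece of the pattern several times or not at all. Their total number is easy to compute. A placement that misses a piece is a placement of a smaller and more general pattern, whose counts have already been stored. A double counting identity then isolates the true matchings with polynomially many lookups.

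The closest later work is by Yamasaki et al. [18]. They extended the matching of two-port block preserving patterns to further graph classes, and their mining algorithms run in incremental polynomial time on outerplanar graphs. Yamasaki and Shoudai [17] mined outerplanar patterns that also describe substructures of blocks. Shoudai and Yamada [16] showed that two-port patterns of bounded treewidth can be matched in polynomial time.

Several of our tools have earlier sources. Horváth and Ramon [10] overcame an NP-complete matching problem by reusing information on smaller patterns, and so mined subgraphs of bounded treewidth graphs in incremental polynomial time. Recovering injective maps from counts of non-injective ones is a standard use of inclusion–exclusion [1], and Björklund et al. [2] carried out such inversions on restricted families of sets. Our identity is a form of Kelly's lemma [11]. The buffering of outputs is also standard [3].

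Section 2 fixes notation, and Section 3 describes the structure of tame patterns. Sections 4 and 5 give the matching algorithm and the enumeration algorithm. Section 6 proves the hardness result.

## 2 Graph Pattern

Data graphs are finite, simple and connected, and have labeled vertices and edges. A *block* is a maximal 2-connected subgraph or a bridge. Throughout, $\mathcal G$ is either the class of planar graphs or, for a fixed $k\ge2$, the class of graphs of treewidth at most $k$. This class is recognizable in polynomial time and closed under minors and subdivisions. It contains a graph if and only if it contains all its blocks.

**Definition 1 (Graph pattern).** A *graph pattern* is a triple $p=(V,E,H)$, where $(V,E)$ is a nonempty simple labeled graph and $H$ is a set of nonempty lists of distinct vertices. The lists are the *variables*, and their entries are *ports*. A variable with one port is *terminal*, and the others are *internal*. The *incidence graph* $I(p)$ arises from $(V,E)$ by adding, for each variable, a node adjacent to its ports. We require $I(p)$ to be connected.

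Isomorphisms preserve labels, edges and lists. Since patterns are linear, variables need no names.

**Definition 2 (Model).** A *model* of $p$ in a graph $G$ consists of a label preserving injection $\psi:V\to V(G)$ and connected subgraphs $G_h$ $(h\in H)$ such that:

1. $\psi$ maps each edge of $p$ to an edge with the same label;
2. $V(G_h)\cap\psi(V)$ is the image of the set of ports of $h$, and the sets $V(G_h)\setminus\psi(V)$ are pairwise disjoint;
3. every edge of $G$ lies in exactly one of the sets $\psi(E)$ and $E(G_h)$ $(h\in H)$.

We say that $p$ *matches* $G$ if it has a model in $G$.

This restates matching by substitution [15], where edges of different substituted graphs are never identified with each other or with edges of $p$. The graph of a terminal variable may be a single vertex. The vertices in $V(G_h)\setminus\psi(V)$ are *interior* to $h$. All edges at such a vertex belong to $G_h$.

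Let $F$ be a set of edges and variables that forms a connected subgraph of $I(p)$. Let $W$ be a nonempty set of vertices of $F$ containing all those that also lie in an edge or variable outside $F$. To *absorb $F$ into $W$*, we delete $F$ and its vertices outside $W$. We then add a variable with port set $W$, unless one is still present.

**Lemma 1.** *A pattern obtained from $p$ by absorption matches every graph that $p$ matches.*

*Proof.* In a model of $p$, the subgraphs corresponding to members of $F$ have a connected union. This union meets the rest of the model only in $\psi(W)$. Assign it to the variable with port set $W$, in addition to any graph that this variable already has. ∎

A vertex $v$ is *open* if $(v)\in H$. A pattern is *normal* if all its ports are open. Let $p^+$ be obtained from $p$ by making all ports open. Then $p$ and $p^+$ match the same graphs. Indeed, a new terminal variable can be given a single vertex, and conversely its graph can be handed to another variable at the same port.

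We use two known results.

**Fact 1** (Klavík, Knop and Zeman [12]). *Given $G,G'\in\mathcal G$ and lists $L(u)\subseteq V(G')$ for $u\in V(G)$, one can decide in polynomial time whether some isomorphism from $G$ to $G'$ maps every $u$ into $L(u)$.*

**Fact 2** ([4] for planar graphs, [6] for bounded treewidth). *One can compute in polynomial time a string for each graph in $\mathcal G$ so that two graphs receive the same string exactly when they are isomorphic.*

Fact 2 gives such a string, called a *code*, for each pattern with $I(p)\in\mathcal G$, possibly with a distinguished root. To see this, record the labels, the root, the variable nodes and the port positions as colors on $I(p)$. Move each edge color to a new subdividing vertex, and represent color $i\geq1$ by $i+1$ pendant leaves. The resulting graph belongs to $\mathcal G$.

## 3 Tame Graph Patterns and Their Trees

**Definition 3 (Block preserving and tame patterns).** A *cut variable* is a variable that lies on no cycle of $I(p)$. A pattern is *block preserving* if all its variables are cut variables. It is *tame* if all its variables with at least three ports are cut variables. For $2\le r\le\infty$, let $\mathcal A_r$ be the class of patterns with at most $r$ ports per variable. Let $\mathcal{BP}_r$ and $\mathcal T_r$ consist of its block preserving and its tame members, respectively.

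Thus $\mathcal{BP}_r\subseteq\mathcal T_r\subseteq\mathcal A_r$ and $\mathcal T_2=\mathcal A_2$. The bpo-graph patterns of [15], whose internal variables are bridges, are the members of $\mathcal{BP}_2$ with outerplanar blocks.

Let $p$ be tame, and consider a block of $I(p)$ that contains no cut variable. Each variable in it has exactly two ports, both in the block. We view the block as a multigraph whose *links* are edges and two-port variables, and call it a *ring*. A ring is a single edge or is 2-connected, where we allow two vertices joined by parallel links.

Given a model of $p$ in $G$, choose a path between the ports in the graph of each variable of a ring. This gives a subdivision of the ring in $G$. In particular, $I(p)\in\mathcal G$ whenever a tame pattern $p$ matches a graph in $\mathcal G$.

**Definition 4 (Tree of a pattern).** The *parts* of a tame pattern $p$ are its rings and cut variables. The bipartite graph $t(p)$ joins every part to the vertices it contains.

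Since the blocks and vertices of $I(p)$ form a tree, so does $t(p)$. This extends the block tree pattern of [15]. For a graph $X$, the tree $t(X)$ joins each block to its vertices.

Choosing a root vertex of $p$ makes $t(p)$ a rooted tree. The parent of a part is its *top*. For a node $a$ of $t(p)$, let $p[a]$ be the pattern formed by $a$ and all parts below it. It is rooted at $a$ if $a$ is a vertex, and at the top of $a$ otherwise. We use the same notation for rooted graphs. A rooted pattern *matches* a rooted graph if some model maps root to root.

**Definition 5 (Fitting).** Let $p$ and $X$ be rooted. A ring $Q$ of $p$ *fits* a block $B$ of $X$ if $Q$ has a model $\psi$ in $B$ that maps top to top and such that $p[u]$ matches $X[\psi(u)]$ for every child $u$ of $Q$.

**Lemma 2.** *Let $p$ be a rooted normal tame pattern and $X$ a rooted graph.*

1. *If $Q$ fits $B$, then $p[Q]$ matches $X[B]$.*
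2. *If $p$ matches $X$, then some model mapping root to root has the following property. For every ring $Q$, the subgraph corresponding to $p[Q]$ is $X[B_Q]$ for a block $B_Q$, the top of $Q$ is mapped to the top of $B_Q$, and $Q$ fits $B_Q$.*

*Proof.* (1) Combine the models in Definition 5. For each vertex $y$ of $B$ that is interior to a variable of $Q$, add $X[y]$ to the graph of that variable.

(2) Take a model, and let $X_e$ be the subgraph corresponding to a part $e$. These connected subgraphs are glued at single vertices according to the tree $t(p)$. Hence every cycle of $X$ lies in one $X_e$, and every $X_e$ is a single vertex or a union of blocks.

For a ring $Q$, the graph $X_Q$ contains a subdivision of $Q$, which lies in one block $B_Q\subseteq X_Q$. Let $K$ be a component of $X_Q-V(B_Q)$. It consists of interior vertices of a single variable $h$, and it has exactly one neighbor in $B_Q$. If this neighbor is $\psi(u)$, then $u$ is a port of $h$ and so is open. In this case, move $K$ and its incident edges to the graph of $(u)$. We still have a model.

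After all such moves, $B_Q$ is the only block of $X_Q$ that meets $\psi(V(Q))$. Deleting the remaining components $K$ gives a model of $Q$ in $B_Q$.

Let $w$ be the top of $Q$. The subgraph corresponding to $p[Q]$ is connected and meets the rest of $X$ only in $\psi(w)$, where its only block is $B_Q$. It does not contain the root of $X$ unless that root is $\psi(w)$. So it equals $X[B_Q]$, and $\psi(w)$ is the top of $B_Q$. For a child $u$ of $Q$, all blocks at $\psi(u)$ other than $B_Q$ belong to parts below $u$. Hence the subgraph corresponding to $p[u]$ is $X[\psi(u)]$, and $Q$ fits $B_Q$. ∎

In a normal pattern, a vertex that is not open lies in no variable. Lemma 2 therefore gives the following.

**Lemma 3.** *Let $p$ be normal and tame, with a root $v$ that is not open, and let $X$ have root $x$. Then $p$ matches $X$ if and only if $v$ and $x$ have the same label and some bijection from the rings at $v$ to the blocks at $x$ maps each ring to a block that it fits.*

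## 4 Matching Algorithm for Tame Graph Patterns

In this section and the next, $\mathcal P$ is one of the classes $\mathcal{BP}_r$ and $\mathcal T_r$. We fix a finite nonempty set $D\subseteq\mathcal G$ of data graphs and a rational threshold $0<\theta\le1$. A pattern is *frequent* if it matches at least $\theta|D|$ graphs of $D$. Let $N$ be the largest number of vertices of a graph in $D$.

A *host* is a rooted graph $G[y]$, where $G\in D$ is rooted at any vertex and $y\in V(G)$. There are at most $|D|N^2$ hosts. They include all rooted versions of the graphs of $D$. If $X$ is a host and $y\in V(X)$, then $X[y]$ is a host.

We first treat rings, and then open roots.

**Rings.** A *network* is a connected multigraph with two distinct terminals $s_1,s_2$ in which every link lies on an $s_1$–$s_2$ path. Its other vertices are *inner*. A ring or a block is a network for any choice of two distinct terminals. We use the decomposition into triconnected components in its rooted form.

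**Fact 3** ([5, 9]). *A network with more than one link has exactly one of the following types.*

- *Parallel: it is a parallel composition of at least two networks, none of which is parallel.*
- *Series: it is a series composition of at least two networks, none of which is series.*
- *Rigid: it arises by substituting networks for the edges of a simple graph $S$, its skeleton, where $s_1s_2\notin E(S)$ and $S+s_1s_2$ is 3-connected.*

*The constituent networks, called members, and the skeleton are unique. The recursive decomposition down to single links is computable in polynomial time.*

Let $Q$ be a ring and $B$ a block. For each vertex $u$ of $Q$, let $L(u)$ be a list of vertices of $B$ that have the label of $u$. Choose terminals in $Q$ and in $B$, and let $M$ and $M'$ be networks of the two decompositions, with ordered terminals.

Call $M'$ an *expansion* of $M$ if it arises from $M$ by substituting networks for the variables, with the terminals corresponding in order and each vertex $u$ of $M$ mapped into $L(u)$. Provided that the terminals respect the lists, this is decided by the following rules.

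- **(N1)** If $M$ is a variable, every $M'$ is an expansion.
- **(N2)** If $M$ is an edge, $M'$ must be an edge with the same label.
- **(N3)** If $M$ is parallel, $M'$ must be parallel, and some injection must map each member of $M$ to a member of $M'$ that expands it. The injection must be onto unless some member of $M$ is a variable.
- **(N4)** If $M$ is series with members $M_1,\dots,M_\ell$, then $M'$ must be series, and its members must split into $\ell$ consecutive nonempty intervals. Unless $M_i$ is a variable, the $i$-th interval must be a single member that expands $M_i$. The vertices between the intervals must respect the lists.
- **(N5)** If $M$ is rigid, $M'$ must be rigid. Some isomorphism of the skeletons must respect the terminals and the lists, and map each member to an expansion of it.

**Lemma 4.** *Let $Q$ be a ring of a tame pattern $p$ with $I(p)\in\mathcal G$, and let $B\in\mathcal G$. One can decide in polynomial time whether $Q$ has a model in $B$ that respects given lists.*

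*Proof.* Fix terminals of $Q$ and try all their images in $B$. In a model, each edge of a graph $B_h$ lies on a path between the terminals of $B$. This path contains a subpath of $B_h$ through that edge which joins the two ports. So $B_h$ is a network, and the models are exactly the ways in which $B$ expands $Q$.

Substituting networks for links preserves the type and the skeleton of a network with more than one link. By Fact 3, a member that is not a variable therefore expands to a single member. A member that is a variable expands to a nonempty set of members in the parallel case, to a nonempty interval in the series case, and to one member in the rigid case. Hence the rules are necessary. They are sufficient because expansions of the members can be composed. In (N3), the unused members are given to a variable.

We evaluate the rules bottom-up for all pairs $M,M'$ and both orders of their terminals. Rule (N3) is a bipartite matching problem, and (N4) is a dynamic program over pairs of prefixes.

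For (N5), subdivide every skeleton edge twice. Original vertices may map only to original vertices, as the lists and terminals permit. The new vertex next to $u$ on an edge $e$ may map to the new vertex next to $u'$ on $e'$ exactly when the member at $e'$, read from $u'$, expands the member at $e$, read from $u$. The skeletons are minors of $I(p)$ and $B$, so Fact 1 applies. ∎

**Open roots.** Let $p$ be normal and tame with an open root $v$, and let $X$ be a host with root $x$. The *core* of $p$ is the component of $v$ after the rings are deleted from $t(p)$. All pattern vertices in the core are open. The *items* of $p$ are the core vertices other than $v$, together with the rings whose top is in the core. Let $m$ be the number of items.

**Definition 6 (Placement).** A *placement* of $p$ in $X$ is a map $f$ from a subtree of $t(X)$ containing $x$ to the nodes of $t(p)$ with the following properties. Only children in the domain of $f$ are constrained.

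1. $f(x)=v$.
2. If a vertex $y$ is mapped to a core vertex $w$, then $y$ and $w$ have the same label. Each child $B$ of $y$ is mapped to a cut variable containing $w$, or to a ring with top $w$ that fits $B$.
3. If a block is mapped to a variable $h$, each child is mapped to $h$ or to a child of $h$. If a vertex is mapped to $h$, each child is mapped to $h$.
4. A block mapped to a ring has no child in the domain. A node mapped to a variable has at least one.

The *weight* of $f$ is the number of nodes mapped to items. Its *support* is the set of items in its image. It is *exact* if every item has exactly one preimage.

Condition 2 allows the variable above $w$ to continue below $y$. This is needed because one port of a variable may lie on the way to another.

**Lemma 5.** *The rooted pattern $p$ matches $X$ if and only if it has an exact placement in $X$.*

*Proof.* Take a model as in Lemma 2(2). Let $h$ be an internal variable of the core, with top $w$. Then $X_h$ is a connected union of blocks, and it lies in $X[\psi(w)]$ because every path from $x$ to it passes through $\psi(w)$. So for each child $u$ of $h$, the path in $t(X)$ from $\psi(w)$ to $\psi(u)$ runs downward inside $X_h$.

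Let the domain consist of $x$, all these paths, and the blocks $B_Q$ of the rings $Q$ that are items. Map $\psi(u)$ to $u$ and $B_Q$ to $Q$. Every other node of the domain is a block or an interior vertex of a unique $X_h$, and we map it to $h$. The only images of pattern vertices in $X_h$ are those of the ports of $h$, so conditions 1–4 hold. The placement is exact.

Conversely, let $f$ be exact. Map each core vertex to its unique preimage. For a ring $Q=f(B)$, use a model of $p[Q]$ in $X[B]$, which exists by Lemma 2(1). Give each variable $h$ the blocks mapped to it.

It remains to assign $X[a]$ for each node $a$ outside the domain whose parent is mapped to a variable or a core vertex. If the parent is mapped to a variable $h$, give $X[a]$ to $h$. If it is mapped to a vertex $w$, give $X[a]$ to the terminal variable $(w)$. A terminal variable that receives nothing gets a single vertex. Every edge has now been assigned exactly once.

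Let $h$ be an internal variable of the core. Walking upward from a block mapped to $h$, we meet only blocks mapped to $h$ until we reach a vertex mapped to the top of $h$. By exactness this vertex is unique, so the graph of $h$ is connected. It contains the preimage of every child of $h$, since the parent block of that preimage is mapped to $h$. By conditions 2 and 3 it contains the preimage of no other core vertex except the top. At each of its remaining vertices, all blocks are given to $h$. Hence we have a model. ∎

We count placements by polynomials in $z$, where the exponent records the weight. For a node $a$ of $t(X)$ and a core variable $h$, let $A(a,h)$ count the ways of continuing a placement below $a$ when $a$ is mapped to $h$. Define $C(y,w)$ likewise for a vertex $y$ mapped to a core vertex $w$, without counting the weight of $y$ itself. Choices at different children are independent. For a vertex $y$ and a block $B$ we thus have

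$$
\begin{aligned}
A(y,h)&=\prod_{B\text{ child of }y}\bigl(1+A(B,h)\bigr)-1,\\
A(B,h)&=\prod_{y\text{ child of }B}\Bigl(1+A(y,h)+z\sum_{w\text{ child of }h}C(y,w)\Bigr)-1,\\
C(y,w)&=\varepsilon(y,w)\prod_{B\text{ child of }y}\Bigl(1+\sum_{h\ni w}A(B,h)+z\,\rho(w,B)\Bigr).
\end{aligned}\tag{1}
$$

Here $h$ ranges over core variables, $\varepsilon(y,w)$ is 1 if the labels agree and 0 otherwise, and $\rho(w,B)$ is the number of rings with top $w$ that fit $B$. The polynomial $C(x,v)$ counts all placements.

Let $Z_j(p,X)$ count, in the same way, the placements whose support has size $j$. It is zero for $j>m$. The family of all $Z_j(p,X)$, over all hosts, is the *table* of the rooted pattern $p$. Isomorphic rooted patterns have the same table. By Lemma 5,

$$p\text{ matches }X\iff\text{the coefficient of }z^m\text{ in }Z_m(p,X)\text{ is positive}.\tag{2}$$

For an item $\alpha$, define a pattern $p\ominus\alpha$ with root $v$ as follows.

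- If $\alpha$ is a ring with top $w$, absorb $p[\alpha]$ into $\{w\}$.
- If $\alpha$ is a child of a variable $h$, absorb $h$ and $p[\alpha]$ into the set of the other ports of $h$, keeping their order.

In effect we delete $\alpha$ and everything below it, and we also delete $h$ if only its top remains. The result is normal, has an open root and has fewer vertices than $p$. It belongs to $\mathcal P$ if $p$ does.

**Lemma 6.** *For every host $X$,*

$$
Z_j(p,X)=\frac1{m-j}\sum_{\alpha}Z_j(p\ominus\alpha,X)\quad(0\le j<m),\qquad
Z_m(p,X)=C(x,v)-\sum_{j<m}Z_j(p,X),
$$

*where $\alpha$ ranges over the items of $p$.*

*Proof.* Follow a path from $x$ in the domain of a placement. By conditions 2 and 3, a node of $t(p)$ other than $v$ first appears as a value immediately after its parent. So a placement that avoids $\alpha$ avoids everything below $\alpha$. If $\alpha$ is the only child of a variable $h$, it also avoids $h$, by condition 4.

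For each ring $Q$ that remains an item, $p[Q]$ is unchanged, so $Q$ fits the same blocks. Hence the placements of $p$ that avoid $\alpha$ are exactly the placements of $p\ominus\alpha$, with the same weights and supports.

A placement with support of size $j$ avoids exactly $m-j$ items. This gives the first identity. The second holds because $C(x,v)$ counts all placements. ∎

A *dictionary* stores tables under the codes of their rooted patterns. We implement it as a trie, so the cost of a lookup does not depend on the number of entries.

**Theorem 1.** *Let $p\in\mathcal P$ be normal, with $I(p)\in\mathcal G$ and at most $N$ vertices. Suppose that a dictionary of correct tables includes those of all frequent normal patterns in $\mathcal P$ with fewer vertices than $p$, at all their open roots. Then we can decide whether $p$ is frequent, and if so compute its tables at all open roots, in time polynomial in the size of $(D,\theta)$.*

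*Proof.* For each choice of a root $v$, process the rings of $p$ bottom-up. For a ring $Q$ and each of its children $u$, we first find the hosts matched by $p[u]$.

- If $u$ is not open, use Lemma 3 and bipartite matching, as in [15]. The rings below $u$ have already been processed.
- If $u$ is open, look up the table of $p[u]$ and use (2).

Lemma 4 then decides, for each host $X$ and each block $B$ of $X$, whether $Q$ fits $B$. The top of $Q$ may map only to the top of $B$. A child $u$ may map to those children $y$ of $B$ for which $p[u]$ matches $X[y]$.

Finally, if $v$ is not open, apply Lemma 3. If $v$ is open, evaluate (1), look up the tables of all $p\ominus\alpha$, and apply Lemma 6 and (2). We now know which hosts are matched, and hence which graphs of $D$.

Every pattern that we look up is a normal member of $\mathcal P$ with fewer vertices than $p$, and it arises from $p$ by absorption. For $p[u]$ with $u$ open, absorb all other edges and variables into $\{u\}$. If a lookup fails, that pattern is not frequent. By Lemma 1, neither is $p$, and we stop.

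There are polynomially many lookups and arithmetic operations. If $t(p)$ and $t(X)$ have $n_p$ and $n_X$ nodes, the counting polynomials have degree at most $n_X$ and coefficients at most $(n_p+1)^{n_X}$. So all numbers have polynomially many bits. ∎

## 5 Pattern Enumeration Algorithm for Frequent Graph Pattern Problem

We now solve the following problem.

**Frequent Graph Pattern Problem for $\mathcal P$**

**Input:** A finite nonempty set $D\subseteq\mathcal G$ of connected labeled graphs and a threshold $0<\theta\le1$.

**Output:** All frequent patterns in $\mathcal P$, each exactly once up to isomorphism.

An *elementary change* is one of the following: adding a vertex, adding or deleting an edge, adding or deleting a variable with at most two ports, or inserting a vertex at any position of a variable. New labels are taken from $D$. A *refinement* of $q$ is a pattern obtained in one of three ways.

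- **(R1)** Apply at most five elementary changes.
- **(R2)** Take a copy of a block of a graph in $D$. Identify one of its vertices with an equally labeled vertex of $q$, and make its other vertices open.
- **(R3)** Take a block of a graph in $D$ with any two terminals, and copy a skeleton from its decomposition, keeping the vertex labels. Turn the skeleton's edges into two-port variables, with one fixed choice of port orders, and make its inner vertices open. Identify its terminals with two vertices of $q$ that have the respective labels. Optionally, delete one variable of $q$ on these two vertices.

A refinement never has fewer vertices than $q$. A tame pattern with at most $N$ vertices has polynomially many refinements, and they can be listed in polynomial time. An *initial pattern* is a single open vertex with a label from $D$.

**Lemma 7.** *Every frequent $p\in\mathcal P$ can be reached, up to isomorphism, from an initial pattern by a sequence of refinements in which all patterns are frequent and belong to $\mathcal P$.*

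*Proof.* We use lexicographic induction on the numbers of vertices, edges, internal variables and non-open vertices. In each case we find a smaller frequent $q\in\mathcal P$ from which $p$ can be reached.

If some vertex is not open, obtain $q$ by making it open. Then $p$ arises from $q$ by (R1). So assume that all vertices are open and that $p$ is not initial. Choose a root, and let $e$ be a deepest part that is not a terminal variable. Each child of $e$ lies only in $e$ and in its own terminal variable. In all cases below, $q$ is obtained by absorption and is frequent by Lemma 1.

*Case 1: $e$ is a cut variable.* Choose a child $w$, and absorb $e$ and $(w)$ into the other ports of $e$, keeping their order. Three elementary changes restore $p$.

*Case 2: $e$ is a ring without variables.* By Lemma 2, $e$ is isomorphic to a block of a graph in $D$. Absorb $p[e]$ into the top of $e$. Then (R2) restores $p$.

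*Case 3: $e$ is a ring with a variable.* Now $\mathcal P=\mathcal T_r$. We shall absorb a piece of $e$ into two vertices. This puts no cut variable on a cycle, so $q\in\mathcal T_r$.

If $e$ contains an edge, or a variable parallel to another variable, absorb that link into its two ends. This lowers the number of edges, or keeps it and lowers the number of internal variables. At most two elementary changes restore $p$.

Otherwise $e$ is simple and consists of variables. Regard it as a network with its top as one terminal. In its decomposition, choose a network $M$ with more than one link whose members are all single links. It is not parallel, and its inner vertices are children of $e$.

If $M$ is series, choose an inner vertex $w$. Absorb the three variables at $w$ into its two neighbors. At most five elementary changes restore $p$.

If $M$ is rigid, absorb $M$ and the terminal variables of its inner vertices into its terminals. By Lemma 2, $e$ has a model in a block $B$ of a graph in $D$. By (N3)–(N5), the labeled skeleton of $M$ occurs in the decomposition of $B$ for the corresponding terminals. So (R3) restores $p$ up to the port orders of the variables of $M$. We correct these one at a time by (R1). The intermediate patterns lie in $\mathcal P$ and match the same graphs as $p$. ∎

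Let $c$ be a polynomial bound on both the number of initial patterns and the number of refinements of a tame pattern with at most $N$ vertices. The algorithm keeps a queue of candidates, a trie of the codes of all candidates ever inserted, a dictionary and an output buffer.

1. Insert all initial patterns into the queue.
2. While the queue is not empty, perform the following *round*.
   - (a) Remove a candidate $p$ with the fewest vertices, and apply Theorem 1 to $p^+$.
   - (b) If $p$ is frequent, store the tables of $p^+$ and put $p$ into the buffer. Then insert each refinement $q$ of $p$ that belongs to $\mathcal P$, has at most $N$ vertices, satisfies $I(q)\in\mathcal G$ and has a new code.
   - (c) If this is round $cj+1$ for an integer $j\ge1$, output one pattern from the buffer and remove it.
3. Output the patterns that remain in the buffer.

**Lemma 8.** *The algorithm classifies every candidate correctly. Every frequent pattern of $\mathcal P$ enters the buffer exactly once up to isomorphism.*

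*Proof.* We use induction on the rounds. Suppose that all earlier rounds were correct, and that a frequent $q\in\mathcal P$ has not yet been processed. Consider the first unprocessed pattern in a sequence for $q$ given by Lemma 7. It is initial, or it refines a pattern already found to be frequent. Being frequent, it has at most $N$ vertices and its incidence graph is in $\mathcal G$. So a copy of it is in the queue, and this copy has at most as many vertices as $q$.

It follows that when $p$ is removed, all frequent patterns of $\mathcal P$ with fewer vertices have been processed. The hypothesis of Theorem 1 therefore holds for $p^+$, and the round is correct. It also follows that the queue is not empty while some frequent pattern is unprocessed. The codes prevent repetitions. ∎

**Theorem 2.** *Let $\mathcal G$ be the class of planar graphs or the class of graphs of treewidth at most a fixed $k$, and let $2\le r\le\infty$. The Frequent Graph Pattern Problems for $\mathcal{BP}_r$ and for $\mathcal T_r$ can be solved deterministically with polynomial delay. The polynomial does not depend on $r$.*

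*Proof.* Correctness is Lemma 8. By Theorem 1, every round takes time polynomial in the input size, independently of $r$.

When $i$ frequent patterns have been found, at most $c(i+1)$ candidates have been inserted. In round $cj+1$ we thus have $c(i+1)\ge cj+1$, and so $i\ge j$. Only $j-1$ patterns have been output before this round, so the buffer is not empty in step (c). Hence at most $c+1$ rounds pass before the first output, between two outputs, or before step 3 begins. ∎

**Corollary 1.** *The following can be enumerated with polynomial delay:*

1. *the frequent bpo-graph patterns of a set of connected outerplanar graphs;*
2. *all frequent patterns with at most two ports per variable, block preserving or not, of a set of connected graphs in $\mathcal G$;*
3. *all frequent patterns of a set of trees, with no restriction on the number or position of ports.*

*Proof.* For (1), use $\mathcal{BP}_2$. The blocks of a frequent member are blocks of data graphs and hence outerplanar. For (2), use $\mathcal T_2=\mathcal A_2$.

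For (3), let $p=(V,E,H)$ have a model in a tree. Every $G_h$ is a tree, so counting vertices and edges gives $|E|+\sum_h(|h|-1)=|V|-1$. Thus the connected graph $I(p)$ is a tree, and $p\in\mathcal{BP}_\infty$. ∎

Reordering ports, or adding terminal variables at ports, produces equivalent patterns. Theorem 2 does not depend on this redundancy. If $p$ is normal, the sequence in Lemma 7 consists of normal patterns, and Theorem 1 looks up only normal patterns. So the theorem also holds when only normal patterns are wanted. It holds as well when variables are unordered sets, in which case we omit the port positions from the codes.

## 6 Hardness Result

We show that tameness cannot be omitted from Theorem 2 for any fixed $r\ge3$. An algorithm is *output-polynomial* if its total running time is polynomial in the combined size of its input and output. We reduce from the following NP-complete problem [7]. Packing paths by means of this problem is a familiar source of hardness for subgraph isomorphism; for hardness on bounded treewidth graphs see also [8, 13].

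**3-Partition**

**Input:** Positive integers $b,a_1,\dots,a_{3\ell}$ in unary, with $\sum_i a_i=\ell b$ and $b/4<a_i<b/2$.

**Problem:** Decide whether the $a_i$ can be split into $\ell$ groups of sum $b$.

We may assume that $n=\ell(b+1)>r$. Let $R$ be a cycle on $n$ vertices. Label every $(b+1)$-st vertex with $\beta$ and the others with $\alpha$. Let $S$ be a set of $r-1$ further vertices, called *hubs*, with label $\sigma$. Put $U=V(R)\cup S$ and

$$\mathcal F=\bigl\{\{u,v\}\cup(S\setminus\{s\}) : uv\in E(R),\ s\in S\bigr\}.$$

Every set in $\mathcal F$ has size $r$. We construct two connected graphs, in which all edges have the same label.

- $G_1$ consists of $U$ and, for each $F\in\mathcal F$, a vertex with label 1 adjacent to the vertices of $F$. It has no other edges.
- For $G_2$, take the hubs, $\ell$ vertices with label $\beta$, and disjoint paths $P_1,\dots,P_{3\ell}$, where $P_i$ has $a_i$ vertices with label $\alpha$. Join every non-hub vertex to every hub by $2(r-2)$ parallel edges. Then subdivide every edge by a vertex with label 2.

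Deleting the hubs leaves a graph of treewidth two in $G_1$ and a forest in $G_2$. So both graphs have treewidth at most $r+1$.

For $r=3$, both are planar. The graph $G_1$ is the vertex–face incidence graph of the bipyramid over $R$. The graph $G_2$ arises from a subgraph of a bipyramid by duplicating and subdividing edges.

**Lemma 9.** *The instance of 3-Partition has a solution if and only if some pattern in $\mathcal A_r$ with more than $r$ vertices matches both $G_1$ and $G_2$.*

*Proof.* Suppose that there is a solution. Let $p$ have vertex set $U$, no edges, and one variable for each $F\in\mathcal F$. Clearly $p$ matches $G_1$.

Using the solution, identify the vertices of $G_2$ not labeled 2 with $U$, preserving labels, so that each $P_i$ runs along $R$. A pair consisting of a vertex of $R$ and a hub lies in exactly $2(r-2)$ sets of $\mathcal F$. Give each of these sets one of the subdivided edges joining the pair. Give each subdivided edge of a path $P_i$ to any one set containing both its ends. The graph of each $F$ then connects all its ports, because it contains a subdivided $K_{2,r-2}$ on them. So $p$ matches $G_2$.

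Conversely, let $p=(V,E,H)\in\mathcal A_r$ match both graphs, with $|V|>r$. It uses neither label 1 nor label 2. Hence a model $\psi$ in $G_1$ has $\psi(V)\subseteq U$, and $E=\emptyset$ because $U$ is independent in $G_1$.

We claim that $\psi(V)=U$. Otherwise some $y\in U$ is interior to a variable $h$. Let $W\subseteq U$ be the image of its ports, so that $|W|\le r$. The whole component of $y$ in $G_1-W$ is interior to $h$.

This component contains $U\setminus W$. Indeed, some vertex of $R$ remains because $n>r$. If a hub remains, every remaining hub has a common neighbor with every remaining vertex of $R$. If no hub remains, then $W$ contains at most one vertex of $R$, and consecutive vertices of $R$ have common neighbors. Therefore $\psi(V)\subseteq W$, which contradicts $|V|>r$ and proves the claim.

Identify $V$ with $U$. In $G_1$, the graph of any internal variable contains a vertex with label 1. All $r$ neighbors of that vertex are ports, so the port set belongs to $\mathcal F$.

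Now take a model in $G_2$. By counting, it maps $U$ onto the vertices not labeled 2. A subdividing vertex of $P_i$ is interior to a variable whose ports include both its neighbors. These neighbors therefore correspond to adjacent vertices of $R$. So the $P_i$ correspond to disjoint paths in $R$ covering all vertices with label $\alpha$. These vertices form $\ell$ arcs of $b$ vertices each, which gives a solution. ∎

**Theorem 3.** *Fix $r\ge3$. Unless P = NP, the frequent patterns in $\mathcal A_r$ cannot be enumerated in output-polynomial time, even if $\theta=1$ and $D$ consists of two connected graphs of treewidth at most $r+1$. For $r=3$, the two graphs may also be required to be planar.*

*Proof.* Let $D=\{G_1,G_2\}$. If the instance has no solution, then by Lemma 9 every frequent pattern has at most $r$ vertices. Since the labels come from a fixed set, the output size is then bounded by a constant depending only on $r$. An output-polynomial algorithm halts on such inputs within a fixed polynomial number of steps.

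Run the algorithm for that many steps. The instance has no solution exactly when the algorithm halts and all its outputs have at most $r$ vertices. This decides 3-Partition in polynomial time. ∎

## 7 Conclusion and Future Works

We have shown that frequent block preserving patterns with arbitrarily many ports can be mined with polynomial delay from connected planar graphs and from connected graphs of bounded treewidth, although their matching problem is NP-complete. Variables with two ports may also be placed on cycles. Placing variables with three ports on cycles rules out output-polynomial mining unless P = NP, already for planar graphs of treewidth at most four.

Our results are theoretical, and we have not optimized the degree of the delay. The algorithm keeps polynomially many bits per frequent pattern, so its total space may be exponential. We do not know whether polynomial delay is possible in polynomial space when the number of ports is unbounded. Theorem 3 also leaves two cases of non-tame patterns open: outerplanar data, and the class $\mathcal A_\infty$ with no bound on the number of ports.
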